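# Optimality conditions for multi-contact control problems with accumulating impacts and planar friction, under constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Pontryagin maximum principle for mechanical systems with several independent unilateral contacts, Newton–Moreau impacts and planar Coulomb friction. The optimal motion may hit corners of any angle and may have infinitely many impacts, lift-offs and stick–slip transitions. We assume convex velocity sets and a Slater-type condition on the contact accelerations. We exclude inelastic collapse, Painlevé singularities and an impact at the final time. If the Delassus matrix is constant, nothing else is required of the impacts. If it depends on the configuration, they must be nondegenerate in proportion to their size. The proof penalizes the equation of motion on a convex set of motions with a common contact pattern, and uses the homogeneity of the contact laws to obtain compactness of the adjoint states.

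**Mathematics Subject Classification.** 49K21, 49N25, 34A60, 70F35, 70F40.

**Keywords.** Pontryagin's principle, Multiple impacts, Coulomb friction, Zeno points, Penalization.

## 1. Introduction

Consider a controlled mechanical system with $N$ unilateral contacts:

$$\begin{cases} i)\ \ y'=b(z,u),\qquad x_i'=v_i\quad(1\le i\le N),\\ ii)\ \ dv=a(z,u)\,dt+G(y,x)\,d\mu,\qquad z(0)=z_0.\end{cases}\tag{1}$$

The state is $z=(y,x,v)\in\mathbb R^d\times\mathbb R^N\times\mathbb R^k$. The $x_i\ge0$ are the gaps, $v$ lists the normal and slip velocities of the contacts, and $y$ collects the remaining variables. The matrix $G$ is the Delassus matrix. The measure $\mu$ is the reaction, and it obeys the impact and friction laws recalled in Sect. 2. We study the problem

$$\text{minimize }\{g(z(T))\mid (z,\mu,u)\text{ satisfies (1) and the contact laws},\ z(T)\in C\}.\tag{$\mathcal P$}$$

Serea [18] used penalization to study the reflected system $y'\in f(y,u)-N_K(y)$, and named Moreau's inelastic shocks and interacting rigid bodies as motivations. Maximum principles for this first order system are now well developed [2, 5, 7]. They rely on the (hypo)monotonicity of the normal cone, which makes the flow Lipschitz and bounds the penalized adjoint states. The mechanical system (1) has no such property. Its solutions need not be unique, and at a corner they may depend discontinuously on the data [3, 14, 20]. In particular, a limit of solutions need not be a solution.

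When the optimal motion has finitely many events, one can use the hybrid maximum principle [8, 19, 21]; see also [23] for impulsive control of multibody systems. However, impacts accumulate in very simple systems, such as a rocking block [9], and the numerical methods of robotics do not prescribe the sequence of contacts [16]. Clark and Oprea [6] pointed out that such Zeno motions occur as optima for the bouncing ball, where the hybrid principle breaks down, and asked for a general framework. We know of no maximum principle that allows impacts to accumulate on several coupled contacts, with or without friction.

Theorem 3.1 gives such a principle for convex velocity sets and planar friction. One nontrivial adjoint state serves the whole motion, and the Hamiltonian keeps the same value across all accumulation points. There is no condition on the angles between the constraints. We need three conditions along the optimal motion:

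- (A3) excludes inelastic collapse, frictional singularities and an impact at time $T$.
- (A4) is void for constant $G$, and otherwise asks for scale-invariant nondegeneracy of the impacts.
- (A5) is a Slater-type condition on the contact accelerations.

The method is as follows. Motions with the same contact pattern form a convex set, however complicated the pattern is. On this set we keep the contact laws exact and penalize the defect in (1) ii). The main difficulty is that the adjoint states of the penalized problems could concentrate on the small bounces. We rule this out by shrinking infinitely many bounces at once. This preserves the contact laws, which are homogeneous, and leaves the control some spare force.

Several ingredients are classical. Restriction to one branch is standard for complementarity constraints [10], penalization of the dynamics goes back to [4], and (A5) is in the spirit of [17]. The time change in the last step is a second order version of a standard device (see [8]).

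Sect. 2 contains the model and the assumptions, and Sect. 3 the results. The approximating problems are studied in Sect. 4. Sect. 5 completes the proof and treats the rocking block.

**Notations.** The closed unit ball is $B$, the distance to $C$ is $d_C$, and $N_C$ is the limiting normal cone. The components of $v$ with indices in $J$ form the vector $v_J$. Functions of bounded variation are right continuous, and $v'$ is the almost everywhere derivative. Unless another measure is named, "a.e." refers to Lebesgue measure. The letter $M$ denotes constants independent of the penalty parameter $n$.

## 2. Setting of the problem

### 2.1. Control systems with impacts and friction

An index $j\le N$ is called *normal*, and we put $i(j)=j$. An index $j>N$ is a *slip*. It belongs to a contact $i(j)$ and has a friction coefficient $f_j>0$. Contacts without a slip are frictionless. Given restitution coefficients $e_j\in[0,1]$, set

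$$\hat v_j(t)=v_j(t^+)+e_jv_j(t^-),\qquad v(T^+):=v(T).$$

Contact $i$ is *closed* at $t$ if $x_i(t)=0$, and *active* if also $\hat v_i(t)=0$. The set of *locked* indices is

$$L(t)=\{j\mid i(j)\text{ is active at }t,\ \hat v_j(t)=0\}.$$

Let $\mathcal R(t)$ be the polyhedral cone of vectors $\rho\in\mathbb R^k$ such that:

- $\rho_j=0$ if $i(j)$ is not active;
- $\rho_i\ge0$ for normal $i$, and $|\rho_j|\le f_j\rho_{i(j)}$ for slips $j$;
- $\rho_j=-f_j\operatorname{sgn}(\hat v_j(t))\rho_{i(j)}$ for slips with $\hat v_j(t)\ne0$.

**Definition 2.1.** A *process* $(z,\mu,u)$ consists of a measurable control $u:[0,T]\to U$, Lipschitz functions $y$ and $x\ge0$, a function $v$ of bounded variation and a vector measure $\mu$ on $(0,T]$. These must satisfy (1) and the contact laws

$$\hat v_i(t)\ge0\ \text{ if } t>0 \text{ and } x_i(t)=0,\qquad \frac{d\mu}{d|\mu|}(t)\in\mathcal R(t)\quad|\mu|\text{-a.e.}\tag{2}$$

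A process is *admissible* if $z(T)\in C$. An admissible process $(\bar z,\bar\mu,\bar u)$ is a *local minimizer* if, for some $\varepsilon_0>0$, it minimizes $g(z(T))$ among admissible processes with $\|(y,x)-(\bar y,\bar x)\|_\infty\le\varepsilon_0$.

These are Moreau's laws [13]. Without friction and with $e_i=0$, they describe the standard inelastic shocks of [12].

To obtain (1) from a Lagrangian system, take the gaps among the coordinates $\xi$ and write

$$\mathsf M(\xi)\,d\dot\xi=F(\xi,\dot\xi,u)\,dt+D(\xi)^{\top}d\mu,\qquad v=D(\xi)\dot\xi.$$

Independence of the contacts means that $D$ has rank $k$. If the columns of $E(\xi)$ form a basis of $\ker D(\xi)$, the momenta $E^\top\mathsf M\dot\xi$ are unaffected by $\mu$. Together with the remaining coordinates they form $y$. Then $G=D\mathsf M^{-1}D^\top$, and $(b,a)$ is affine in $F$.

### 2.2. Assumptions

**(A1)** $U$ is a compact metric space and $C$ is closed. The maps $a,b$ and their derivatives in $z$ are continuous. The maps $G$ and $g$ are $C^1$.

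**(A2)** The set $(b,a)(z,U)$ is convex for every $z$.

Fix a local minimizer. From now on $L(t)$, $\mathcal R(t)$, "closed" and "active" refer to it, and a bar means evaluation along it. Let $\Sigma$ be the set of *impacts*, that is, of atoms of $\bar\mu$. Put

$$h_\tau=|\bar\mu(\{\tau\})|,\qquad m=dt+\sum_{\tau\in\Sigma}h_\tau\,\mathrm{Dirac}_\tau .$$

Let $m_t(s)$ be the $m$-measure of the interval between $t$ and $s$, with $t$ excluded and $s$ included. A *one-sided time* is a symbol $t^+$ with $t<T$, or $t^-$ with $t>0$.

**(A3)** We have $T\notin\Sigma$, and $\bar\mu=\bar\rho\,m$ with $\bar\rho$ bounded. At every impact, $\bar v_{L(\tau)}(\tau^-)\ne0$. At every one-sided time,

$$\liminf_{s\to t^\pm}\frac{m_t(s)}{|s-t|}<\infty.\tag{3}$$

**(A4)** One of the following two conditions holds.

(a) $G$ is constant.

(b) There is $c>0$ such that every impact $\tau$ has these properties:

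1. The interval $W_\tau=(\tau,\tau+ch_\tau)$ lies in $(0,T)$ and contains no impact.
2. The set $\{(\bar G(\tau)(\rho-\bar\rho(\tau)))_{L(\tau)}\mid\rho\in\mathcal R(\tau),\ |\rho-\bar\rho(\tau)|\le1\}$ contains $cB$.
3. For normal $j\notin L(\tau)$, we have $\bar x_j(s)\ge ch_\tau(s-\tau)$ on $W_\tau$, and $\hat{\bar v}_j(\tau)\ge ch_\tau$ if $\bar x_j(\tau)=0$.
4. For slips $j\notin L(\tau)$, we have $|\hat{\bar v}_j(s)|\ge ch_\tau$ whenever $s\in\{\tau\}\cup W_\tau$ and $i(j)$ is active at $s$.

**Definition 2.2.** An index $j$ is *free* at $t^\pm$ if, for some $c>0$ and all $s$ near $t$ on that side,

- $\bar x_j(s)\ge c|s-t|\,m_t(s)$, when $j$ is normal;
- $|\hat{\bar v}_j(s)|\ge c\,m_t(s)$ or $i(j)$ is not active at $s$, when $j$ is a slip.

The other indices are *tied*, and they form the set $J(t^\pm)$.

**(A5)** For every one-sided time, with $J=J(t^\pm)$, there are $\theta\in\{0,1\}$ and $c>0$ such that, for a.e. $s$ near $t$ on that side,

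$$\theta\,\bar v_J'(s)+cB\subset\big\{(a(\bar z(s),u)+\bar G(s)\rho)_J\ \big|\ u\in U,\ \rho\in\mathcal R(s),\ |\rho|\le1/c\big\}.\tag{4}$$

**Remark 2.3.** Suppose that there is no friction and that $G$ is positive definite. Then (A3) reduces to (3) and $T\notin\Sigma$. Indeed, the diffuse part of $d\bar v_j$ vanishes on $\{\bar v_j=0\}$ [1, Proposition 3.92]. Hence $\bar G_{LL}\,d\bar\mu_L=-\bar a_L\,dt$ on $\{t\notin\Sigma\mid L(t)=L\}$. Moreover, $\bar v_{L(\tau)}(\tau^-)=0$ would force a zero impulse. With friction, these parts of (A3) exclude Painlevé singularities [20].

Condition (3) allows bounces whose duration is comparable to their speed. It excludes inelastic collapse [11]. It follows from (A4)(b), since the intervals $W_\tau$ are disjoint.

Condition (A5) is void where no index is tied. During lasting contact it is a Slater condition on the contact forces. At a Zeno point it holds with $\theta=1$ if the control stays away from saturation in the tied directions. It holds with $\theta=0$ if the control and the reactions can produce all small tied accelerations, and then the control may be bang-bang.

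## 3. Main results

Put

$$H(z,u,p,\pi)=\langle p,b(z,u)\rangle+\langle\pi,a(z,u)\rangle,\qquad \Gamma(y,x,\pi,\rho)=\langle\pi,G(y,x)\rho\rangle.$$

Define relatively open subsets of $(0,T]$ by

$$O_i=\{\bar x_i>0\}\ \ (i\le N),\qquad O_j=O_{i(j)}\cup\{t\mid\bar v_j(t^-)\bar v_j(t^+)>0\}\ \ (j>N).$$

Outside $O_j$, the velocity $\bar v_j$ vanishes except at impacts.

A normal index $j$ is *mobile* at $\tau^\pm$ if $(\bar x_j,\bar v_j)(\tau^\pm)\neq0$. A slip $j$ is *mobile* there if $\bar v_j(\tau^\pm)\ne0$, or if $\bar x_{i(j)}>0$ near $\tau$ on that side.

Finally, let $\Pi$ be the projection that sets to zero the gaps closed at $T$ and the velocities locked at $T$. Put $g_0=g\circ\Pi$ and $C_0=\Pi^{-1}(C)$.

**Theorem 3.1.** *Let $(\bar z,\bar\mu,\bar u)$ be a local minimizer of $(\mathcal P)$, and assume (A1)–(A5). Then there exist*

- *a number $\lambda\ge0$ and a function $p:[0,T]\to\mathbb R^d$ of bounded variation,*
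- *functions $q_i$ $(i\le N)$, locally of bounded variation on $O_i$ and zero elsewhere,*
- *a function $\pi\in L^1(0,T;\mathbb R^k)$, with $\pi_j$ locally absolutely continuous on $O_j$,*
- *vectors $\pi^\tau\in\mathbb R^k$ $(\tau\in\Sigma)$, with $\sum h_\tau|\pi^\tau|<\infty$ if $G$ is not constant,*

*such that the following hold, where $\pi(\tau)$ means $\pi^\tau$.*

(i) *(Nontriviality)* $\lambda+\int_0^T(|p|+|\pi|)\,dt>0$.

(ii) *(Adjoint system) With derivatives evaluated along the minimizer,*

$$\begin{aligned}&-dp=H_y\,dt+\Gamma_y\,dm&&\text{on }(0,T],\\ &-dq_i=H_{x_i}dt+\Gamma_{x_i}dm,\qquad-\pi_i'=q_i+H_{v_i}&&\text{on }O_i,\ i\le N,\\ &-\pi_j'=H_{v_j}&&\text{on }O_j,\ j>N.\end{aligned}$$

(iii) *(Minimum conditions) For a.e. $t$,*

$$H(\bar z(t),\bar u(t),p(t),\pi(t))=\min_{u\in U}H(\bar z(t),u,p(t),\pi(t)).$$

*For a.e. $t$ and at every impact,*

$$\langle\pi(t),\bar G(t)\bar\rho(t)\rangle=\min_{\rho\in\mathcal R(t)}\langle\pi(t),\bar G(t)\rho\rangle=0.$$

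(iv) *(Impacts) Let $\tau\in\Sigma$. If $j\notin L(\tau)$, then $\pi^\tau_j=\pi_j(\tau^\pm)$ on each side where $j$ is mobile. If $j\in L(\tau)$ is mobile at $\tau^-$, and either $e_j=0$ or $j$ is mobile at $\tau^+$, then*

$$(1+e_j)\pi_j^\tau=\pi_j(\tau^-)+e_j\pi_j(\tau^+).$$

(v) *(Constancy of the Hamiltonian) The function $H(\bar z,\bar u,p,\pi)+\sum_{i\le N}q_i\bar v_i$ equals one constant a.e. on $[0,T]$.*

(vi) *(Transversality) There is $\zeta\in\lambda\nabla g_0(\bar z(T))+N_{C_0}(\bar z(T))$ such that $p(T)=\zeta_y$, and $q_i(T)=\zeta_{x_i}$, $\pi_j(T)=\zeta_{v_j}$ for $i,j\notin L(T)$.*

The one-sided limits in (iv) exist on mobile sides because of (ii). The last term in (iv) is omitted when $e_j=0$.

**Corollary 3.2.** *Assume (A1)–(A4), and let the endpoint be free. Suppose that $\bar a(t)+cB\subset a(\bar z(t),U)$ a.e., for some $c>0$. Then the conclusions of Theorem 3.1 hold with $\lambda=1$.*

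**Remark 3.3.** The conditions come from competitors that have the same contact pattern up to a change of time. They make no comparison with other patterns. In particular, no sign is asserted for the jump of $q_i$ at a grazing time. The theorem does not cover circular friction cones, or a Zeno point where both choices of $\theta$ in (4) fail.

Both proofs are given in Sect. 5.

## 4. Approximation of the control problem

If both alternatives of (A4) hold, we work with (a).

### 4.1. Variations that preserve the contact pattern

A *variation* is a pair $\delta=(\omega,\delta\rho)\in L^\infty(m;\mathbb R^k)^2$. It defines

$$\delta v(t)=\int_{(0,t]}\omega\,dm,\qquad\delta x_i(t)=\int_0^t\delta v_i\,ds.$$

It is *balanced* if $\omega(\tau)=\bar G(\tau)\delta\rho(\tau)$ at every impact.

Call $j$ *monitored* at $t$ if it is the normal index of a closed contact or a slip of an active contact. Let $\mathcal V$ be the set of variations such that

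$$|\omega|\le1,\qquad|\delta\rho|\le1,\qquad\bar\rho+\delta\rho\in\mathcal R(t)\qquad m\text{-a.e.},\tag{5}$$

$$|\delta x_i|\le\tfrac12\bar x_i,\qquad|\widehat{\delta v}_j(t)|\le\tfrac12|\hat{\bar v}_j(t)|\ \text{ whenever $j$ is monitored at }t.\tag{6}$$

In case (A4)(a) we also require the elements of $\mathcal V$ to be balanced.

**Lemma 4.1.** *The set $\mathcal V$ is convex, contains $0$ and is weakly compact in $L^2(m)$. Weak convergence in $\mathcal V$ implies uniform convergence of $(\delta x,\delta v)$. For $\delta\in\mathcal V$, the functions $x=\bar x+\delta x$, $v=\bar v+\delta v$ and the measure $(\bar\rho+\delta\rho)m$ satisfy (2), and $\Pi$ fixes $x(T)$ and $v(T)$.*

*Proof.* Weak convergence gives convergence of all values $\delta v(t^\pm)$. The convergence is uniform, because $|\omega|\le1$ and $[0,T]$ splits into finitely many points and intervals of arbitrarily small $m$-measure. Thus the convex constraints defining $\mathcal V$ are weakly closed.

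By (6), the varied motion has the same closed contacts, active contacts and signs of monitored velocities as the minimizer. It therefore has the same sets $L(t)$ and cones $\mathcal R(t)$. Since $m(\{T\})=0$, the velocities locked at $T$ vanish there. $\square$

**Lemma 4.2.** *Let $J=J(t^\pm)$. The velocities and gaps with indices in $J$ vanish at $t^\pm$. Moreover, there is an open interval $W$, adjacent to $t$ on that side, on which (4) holds and which has the following properties.*

(i) *$L(s)\subset J$ for $s\in W$, and $J(s^\pm)\subset J$ at all one-sided times of $W$, including its ends seen from inside.*

(ii) *Let $j\notin J$. Suppose that $\omega_j$, $\delta v_j$ and, if $j\le N$, $\delta x_j$ vanish outside $W$. Then (6) holds for the index $j$ as soon as $\|\omega_j\|_\infty\le c_W$, where $c_W>0$ depends only on $W$.*

*Proof.* We have $m_t(s)\to0$ as $s\to t$. So an index whose velocity or own gap is nonzero at $t^\pm$ is free. Choose $W$ so that (4) and the inequalities of Definition 2.2 hold on a slightly longer interval. This gives (i). For (ii), use the bounds $|\delta v_j(s^\pm)|\le\|\omega_j\|_\infty m_t(s)$ and $|\delta x_j(s)|\le\|\omega_j\|_\infty|s-t|\,m_t(s)$. $\square$

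We call $W$ a *side interval* with tied set $J$.

### 4.2. The approximating problems

We use relaxed controls $\sigma=(\sigma_t)$, which are measurable families of probability measures on $U$. They form a compact metrizable convex set, on which integrals of bounded Carathéodory functions are continuous [22]. Functions of $u$ are extended to $\sigma$ by integration, and $[u]$ is the Dirac mass at $u$.

Given $\delta\in\mathcal V$ and $\sigma$, define $x,v$ as in Lemma 4.1 and put $\rho=\bar\rho+\delta\rho$. Let $y$ solve $y'=b(z,\sigma)$ with $y(0)=\bar y(0)$. The *defect* $r\in L^\infty(m)$ is given by

$$r\,dm=a(z,\sigma)\,dt+G(y,x)\rho\,dm-dv.\tag{7}$$

Set

$$Q=\int(|\omega|^2+|\delta\rho|^2)\,dm+\Big(\int_0^T\!\!\int_U\operatorname{dist}(u,\bar u(t))\,\sigma_t(du)\,dt\Big)^2.$$

Over the pairs $(\delta,\sigma)$ with $\|z-\bar z\|_\infty\le\varepsilon_0$, consider the problem

$$\text{minimize }\ g_0(z(T))+\frac n2\int|r|^2dm+\frac n2d_{C_0}(z(T))^2+Q.\tag{$\mathcal P_n$}$$

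**Lemma 4.3.** *Problem $(\mathcal P_n)$ has a solution $(\delta_n,\sigma_n)$. The corresponding quantities satisfy $Q_n\to0$ and $z_n\to\bar z$ uniformly.*

*Proof.* Along a weakly convergent sequence of feasible pairs, $(x,v)$ converges uniformly by Lemma 4.1. So does $y$, by Ascoli's theorem and uniqueness for its equation. Then $r$ converges weakly in $L^2(m)$. The cost is therefore lower semicontinuous on a compact set, and a minimizer exists.

Comparison with $(0,[\bar u])$ gives

$$g_0(z_n(T))+Q_n\le g(\bar z(T)),\qquad \|r_n\|_{L^2(m)}\to0,\qquad d_{C_0}(z_n(T))\to0.$$

Every cluster point thus has $r=0$ and $z(T)\in C_0$. By Lemma 4.1, (A2) and Filippov's selection lemma, its trajectory belongs to an admissible process. Its cost is then at least $g(\bar z(T))$. Hence $Q_n\to0$, and the uniform convergence follows. $\square$

### 4.3. Adjoint states of the approximating problems

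Let $c_n$ be a point of $C_0$ nearest to $z_n(T)$. Put

$$\pi_n=\lambda_nn\,r_n,\qquad\zeta_n=\lambda_n\big(\nabla g_0(z_n(T))+n(z_n(T)-c_n)\big),$$

where $\lambda_n>0$ is chosen so that

$$\lambda_n+|\zeta_n|+\int|\pi_n|\,dm=1.\tag{8}$$

With derivatives evaluated at $(z_n,\sigma_n,\rho_n,p_n,\pi_n)$, define $p_n$ by

$$-dp_n=H_y\,dt+\Gamma_y\,dm,\qquad p_n(T)=(\zeta_n)_y,\tag{9}$$

and set $dA_n=H_x\,dt+\Gamma_x\,dm$ and $B_n=H_v$. By Gronwall's lemma, the $p_n$ are bounded uniformly and in variation. Moreover,

$$|dA_n|+|B_n|\,dt\le M\big(|p_n|\,dt+|\pi_n|\,dm\big).\tag{10}$$

**Proposition 4.4.** *There are numbers $\varepsilon_n\to0$ such that, for all $\delta\in\mathcal V$ and all relaxed controls $\sigma$,*

$$\begin{aligned}\Lambda_n(\delta,\sigma):={}&\int\big[H(\bar z,\sigma,p_n,\pi_n)-H(\bar z,\bar u,p_n,\pi_n)\big]dt+\int\langle\pi_n,\bar G\delta\rho-\omega\rangle\,dm\\&+\int\langle\delta x,dA_n\rangle+\int\langle\delta v,B_n\rangle\,dt+\langle\zeta_n,(0,\delta x(T),\delta v(T))\rangle\ \ge-\varepsilon_n.\end{aligned}\tag{11}$$

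*Proof.* For large $n$, the constraint $\|z-\bar z\|_\infty\le\varepsilon_0$ is inactive. Replace $d_{C_0}(z(T))$ by the majorant $|z(T)-c_n|$. Differentiate the cost along the segment from $(\delta_n,\sigma_n)$ to $(\delta,\sigma)$, and multiply by $\lambda_n$. The derivative of $Q$ is $O(Q_n^{1/2})$, and (9) eliminates the derivative of $y$. With $G_n=G(y_n,x_n)$, we obtain

$$\begin{aligned}&\int\big[H(z_n,\sigma,p_n,\pi_n)-H(z_n,\sigma_n,p_n,\pi_n)\big]dt\\&\qquad+\int\langle\pi_n,G_n(\delta\rho-\delta\rho_n)-\omega+\omega_n\rangle\,dm+\ell_n(\delta-\delta_n)\ge-o(1),\end{aligned}$$

where $\ell_n$ is the linear functional in the second line of (11).

By Lemma 4.3, $\ell_n(\delta_n)\to0$ and $b(z_n,\sigma_n)\to\bar b$ in $L^1$. By (7),

$$a(z_n,\sigma_n)\,dt+(G_n\delta\rho_n-\omega_n)\,dm=\bar a\,dt+\big(r_n+(\bar G-G_n)\bar\rho\big)dm.$$

Substitute this identity and drop the nonpositive term $-\int\langle\pi_n,r_n\rangle dm$. Finally replace $z_n$ by $\bar z$ and $G_n$ by $\bar G$. By (8) and uniform convergence, all errors are $o(1)$, uniformly in $(\delta,\sigma)$. $\square$

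Since $\varepsilon_n$ does not depend on $(\delta,\sigma)$, the test pairs in (11) may depend on $n$.

## 5. Proof of Theorem 3.1

Steps 1 and 2 show that $(\pi_n)$ is uniformly integrable with respect to $m$. Step 3 passes to the limit, Step 4 proves nontriviality, and Step 5 gives (v). After extraction, $\lambda_n\to\lambda$, $\zeta_n\to\zeta$, $p_n\to p$ pointwise, and $|\pi_n|\,dt$ converges weakly-* to a finite measure $\nu$.

**Step 1. Uniform integrability with respect to $dt$.**

Up to finitely many points, finitely many side intervals cover $[0,T]$. So it suffices to treat one side interval $W$. We argue by induction on the size of its tied set $J$. Write $J^c$ for the set of free indices.

*(a) Free components.* Let $j\in J^c$. Take $\sigma=[\bar u]$ and $\delta\rho=0$. Let $\omega$ have the single nonzero component $\omega_j$, supported in $W\setminus\Sigma$, with

$$|\omega_j|\le\min(1,c_W),\qquad\int\omega_j\,ds=\int s\,\omega_j\,ds=0.$$

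By Lemma 4.2, $\pm\delta\in\mathcal V$. Fubini's theorem turns (11) into

$$\Big|\int_W\omega_j(\pi_{n,j}-F_n)\,ds\Big|\le\varepsilon_n,\qquad F_n(s)=\int_s^TB_{n,j}\,dt+\int_{(s,T]}(t-s)\,dA_{n,j}(t),$$

where the last integral is absent for slips. By duality, the $L^1(W)$ distance from $\pi_{n,j}-F_n$ to the affine functions tends to zero. The $F_n$ are bounded uniformly and in variation. Hence $(\pi_{n,j})$ is relatively compact in $L^1(W)$. This settles the case $J=\emptyset$.

*(b) Tied components where the control has spare force.* By (4) and measurable selection, choose $u^*(s)\in U$ and $\rho^*(s)\in\mathcal R(s)$, with $|\rho^*|\le1/c$, such that

$$(a(\bar z,u^*)+\bar G\rho^*)_J=\theta\bar v_J'-c\,\frac{\pi_{n,J}}{|\pi_{n,J}|}\quad\text{a.e. on }W,$$

where $0/|0|=0$. Let $\varphi:[0,T]\to[0,1]$ vanish outside $W$, and let $\kappa>0$ be small. Put

$$\sigma=(1-\kappa\varphi)[\bar u]+\kappa\varphi[u^*],\qquad\delta\rho=\kappa\varphi(\rho^*-\bar\rho)\quad\text{off }\Sigma.\tag{12}$$

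Since $\bar v'=\bar a+\bar G\bar\rho$ a.e., we have

$$\big(a(\bar z,\sigma)-\bar a+\bar G\delta\rho\big)_J=\kappa\varphi\Big((\theta-1)\bar v_J'-c\,\frac{\pi_{n,J}}{|\pi_{n,J}|}\Big).\tag{13}$$

The other components of this vector are $O(\kappa\varphi)$.

Let $\bar x_J$ denote the gaps with indices in $J$, and set

$$Z=\{s\in W\mid\bar x_J(s)=0,\ \bar v_J(s)=0\}.$$

Then $\bar v_J'=0$ a.e. on $Z$. Let $E$ be a measurable subset of $Z$, or of $W$ if $\theta=1$. Take $\varphi=1_E$, $\omega=0$, and $\delta\rho=0$ on $\Sigma$. Then (11) and (13) give

$$\int_E|\pi_{n,J}|\,dt\le M\int_E\big(|\pi_{n,J^c}|+|p_n|\big)dt+M\varepsilon_n.\tag{14}$$

By (a), this proves uniform integrability on $Z$, and on all of $W$ if $\theta=1$.

*(c) Shrinking the small excursions.* Now let $\theta=0$. By (A3) and Lemma 4.2(i), a time $s\in W$ with $\bar v_J(s^-)=0$ is not an impact. This has three consequences:

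- $Z$ is closed in $W$.
- Every impact in $W$ lies in $(s_1,s_2]$ for some component $(s_1,s_2)$ of $W\setminus Z$.
- Inside such a component, $(\bar x_J,\bar v_J)(s^\pm)\neq0$, so $J(s^\pm)$ is a proper subset of $J$.

Call an end of a component *resting* if $(\bar x_J,\bar v_J)$ tends to zero there from inside. At any other end, the tied set is again a proper subset of $J$.

Choose a finite family $\mathcal F$ of components that includes those sharing an end with $W$. Let $\varepsilon>0$ be small. We define $\varphi$ as follows.

- For a component $(s_1,s_2)\notin\mathcal F$, put $\varphi=1$ on $(s_1,s_2]$.
- At each resting end of a component in $\mathcal F$, use (3) to find $\varepsilon'\le\varepsilon$ such that $|\bar v_J|\le M_{\mathcal F}\varepsilon'$ and $|\bar x_J|\le M_{\mathcal F}\varepsilon'^2$ within distance $\varepsilon'$ of that end, inside the component. Let $\varphi$ equal $1$ up to distance $\varepsilon'/2$ and decrease smoothly to $0$ at distance $\varepsilon'$.
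- Put $\varphi=0$ elsewhere.

Here $M_{\mathcal F}$ is independent of $\varepsilon$. Let $S$ be the union of the closed transition intervals. Using rescaled copies of a fixed cutoff, we get

$$|\varphi'||\bar v_J|+|\varphi''||\bar x_J|\le M_{\mathcal F}1_S\quad\text{on }W\setminus Z.\tag{15}$$

Use (12) off $\Sigma$, and put $\delta\rho=-\kappa\varphi\bar\rho$ on $\Sigma$. For indices in $J$, set

$$\delta x_i=-\kappa\varphi\bar x_i,\quad \delta v_i=\delta x_i'\quad(i\text{ normal}),\qquad\delta v_j=-\kappa\varphi\bar v_j\quad(j\text{ a slip}).$$

If $s_1,s_2\in Z$, the derivative of $1_{(s_1,s_2)}\bar v_J$ is $1_{(s_1,s_2]}\,d\bar v_J$. The sum over the components converges in variation, so (15) gives

$$d(\delta v_J)=-\kappa\varphi\,d\bar v_J+O(\kappa M_{\mathcal F})1_S\,dt.\tag{16}$$

In particular, the components in $J$ are balanced. Whenever $j\in J$ is monitored, $\widehat{\delta v}_j=-\kappa\varphi\hat{\bar v}_j$; for a normal index the extra term $\varphi'\bar x_j$ vanishes because the contact is closed.

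For $j\in J^c$, put $\omega_j=(\bar G\delta\rho)_j$ on $\Sigma$. On $W\setminus\Sigma$, let $\omega_j$ be the affine function for which $\int_W\omega_j\,dm=\int_Ws\,\omega_j\,dm=0$. This affine function is $O(\kappa\,m\{\varphi>0\})$. Put $\omega_j=0$ outside $W$.

The resulting variation is balanced. By Lemma 4.2(ii), it belongs to $\mathcal V$ when $\kappa$ is small in terms of $W$ and $\mathcal F$. It vanishes at $T$, and

$$\|\delta x\|_\infty+\|\delta v\|_\infty\le\kappa\big(M\,m\{\varphi>0\}+M_{\mathcal F}\varepsilon\big).$$

In (11), the terms in $\bar v_J'$ coming from (13) and (16) cancel. Dividing by $\kappa$ and using (8) and (10), we find

$$c\int\varphi|\pi_{n,J}|\,dt\le M\int\varphi|\pi_{n,J^c}|\,dt+M\,m\{\varphi>0\}+M_{\mathcal F}\Big(\int_S|\pi_n|\,dt+\varepsilon\Big)+\frac{\varepsilon_n}{\kappa}.$$

Let $n\to\infty$. Since $S$ is compact, $\limsup\int_S|\pi_n|\,dt\le\nu(S)$. Next let $\varepsilon\to0$. Then $\nu(S)\to0$, because $S$ lies in a punctured $\varepsilon$-neighborhood of a finite set. Finally let $\mathcal F$ exhaust the components, so that $m\{\varphi>0\}$ becomes small. Together with (a), this makes $\limsup_n\int\varphi|\pi_n|\,dt$ as small as we wish.

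The set $W\cap\{\varphi<1\}$ lies in the union of $Z$ and finitely many intervals whose one-sided times all have fewer than $|J|$ tied indices. There $(\pi_n)$ is uniformly integrable, by (b) and the induction hypothesis. Hence it is uniformly integrable on $W$.

**Step 2. The impacts.**

In case (A4)(a), the defect vanishes on $\Sigma$, and so does $\pi_n$. Assume (A4)(b), and let $\Sigma'\subset\Sigma$. For $\tau\in\Sigma'$, put $w=-\pi_n(\tau)/|\pi_n(\tau)|$. By property 2, choose $\delta\rho(\tau)$ as in (5) with $(\bar G\delta\rho)_{L(\tau)}=cw_{L(\tau)}$. Set $\omega(\tau)=\bar G\delta\rho(\tau)-cw$. The locked components of $\omega(\tau)$ vanish.

Bring the variation back to zero on $W_\tau$ by taking

$$\delta v(s)=h_\tau\omega(\tau)\,\psi'\Big(\frac{s-\tau}{ch_\tau}\Big),\qquad\psi(\eta)=\eta(1-\eta)^2.$$

On $W_\tau$ we have $|\omega|\le M$, $|\delta v|\le Mh_\tau$ and $|\delta x|\le Mh_\tau(s-\tau)$. The intervals $W_\tau$ are disjoint. By properties 3 and 4, a fixed small multiple of the sum of these variations belongs to $\mathcal V$. Since $\delta x$ vanishes on $\Sigma$, (10) and (11) give

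$$\sum_{\tau\in\Sigma'}h_\tau|\pi_n(\tau)|\le M\sum_{\tau\in\Sigma'}\int_{W_\tau}(|\pi_n|+|p_n|)\,dt+M\varepsilon_n.\tag{17}$$

The intervals on the right have total length $c\,m(\Sigma')$. By Step 1, $(\pi_n)$ is uniformly integrable with respect to $m$.

**Step 3. Passage to the limit.**

By the Dunford–Pettis theorem, we may assume that $\pi_n\rightharpoonup\pi$ in $L^1(m)$. By Lemma 4.3, the coefficients in (9), $A_n$ and $B_n$ are bounded and converge in measure. We obtain the equation for $p$, with $p(T)=\zeta_y$, and

$$\Lambda(\delta,\sigma)\ge0\qquad\text{for all }\delta\in\mathcal V\text{ and all }\sigma.\tag{18}$$

Here $\Lambda$ is the expression (11), formed with $p,\pi,\zeta$ along the minimizer.

Taking $\delta=0$ gives the first condition in (iii). Taking $\omega=0$ and varying $\delta\rho$ off $\Sigma$ gives the second one for a.e. $t$.

Small smooth variations of either sign, compactly supported in $O_j$, belong to $\mathcal V$. We vary $\delta x_j$ for a normal index and $\delta v_j$ for a slip. For normal $i$, (18) gives

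$$d(\pi_i'+H_{v_i})=H_{x_i}dt+\Gamma_{x_i}dm\quad\text{on }O_i,$$

and we define $q_i=-\pi_i'-H_{v_i}$ there. For slips it gives $-\pi_j'=H_{v_j}$. This proves (ii).

If $j\notin L(T)$, then $T\in O_j$. Variations that do not vanish at $T$ then give the terminal values in (vi). The inclusion for $\zeta$ holds because $z_n(T)-c_n$ is a proximal normal to $C_0$ at $c_n$.

Now fix $\tau\in\Sigma$. Let $w^\pm\in\mathbb R^k$ be supported on the indices mobile at $\tau^\pm$, with $w_j^++e_jw_j^-=0$ for $j\in L(\tau)$. Let $\delta\rho$ be supported at $\tau$, with value in the tangent cone to $\mathcal R(\tau)$ at $\bar\rho(\tau)$. Choose $(\delta x,\delta v)$ supported near $\tau$ and smooth on each side, with $\delta x(\tau)=0$ and $\delta v(\tau^\pm)=w^\pm$.

By the definition of mobility, a small multiple of this variation satisfies (5) and (6). Integrating by parts in (18) with (ii), we get

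$$\langle\pi(\tau^+),w^+\rangle-\langle\pi(\tau^-),w^-\rangle+\langle\pi^\tau,h_\tau\bar G\delta\rho(\tau)-w^++w^-\rangle\ge0.\tag{19}$$

In case (A4)(b), $\pi^\tau$ is the value of the $L^1(m)$ limit at the atom $\tau$.

In case (A4)(a), we first obtain (19) only under the constraint $w^+-w^-=h_\tau G\delta\rho(\tau)$, which cancels the last term. The triples $(w^-,w^+,\delta\rho(\tau))$ range over a polyhedral cone. Farkas' lemma therefore provides a vector $\pi^\tau$ for which (19) holds without that constraint.

Taking $w^\pm=0$ in (19) gives (iii) at $\tau$. Taking $\delta\rho=0$ gives (iv).

**Step 4. Nontriviality.**

Suppose that $\lambda=0$ and that $p$ and $\pi$ vanish a.e. Then each $q_i$ vanishes, and $p(T)=0$ because $T\notin\Sigma$. Since $g_0$ and $C_0$ do not involve the coordinates removed by $\Pi$, (vi) gives $\zeta=0$.

We claim that $\pi_n\to0$ in $L^1(W,dt)$ on every side interval, again by induction on $|J|$. For the free components this follows from the compactness in Step 1(a). On $Z$ it then follows from (14). Up to a countable set, the open set $W\setminus Z$ is covered by countably many side intervals with smaller tied sets. The induction hypothesis and uniform integrability prove the claim.

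Hence $\int|\pi_n|\,dt\to0$. By Step 2, $\int|\pi_n|\,dm\to0$ as well. This contradicts (8), and (i) is proved.

**Step 5. Constancy of the Hamiltonian.**

We apply Steps 1–4 to an enlarged problem. It has independent variable $s$, two more states $\alpha$ and $t$, and one more control $u_0\in[-1,1]$:

$$\begin{aligned}&y'=e^{-\alpha}b(y,x,e^\alpha v,u),\qquad\alpha'=u_0,\qquad t'=e^{-\alpha},\qquad x_i'=v_i,\\&dv=\big(e^{-2\alpha}a(y,x,e^\alpha v,u)-u_0v\big)ds+G(y,x)\,d\mu.\end{aligned}$$

We add the constraints $\alpha(0)=\alpha(T)=0$, $t(0)=0$ and $t(T)=T$.

Take an admissible process of this problem. Multiply $v$ and $\mu$ by $e^\alpha$, and use $t$ as time. The result solves (1). It also satisfies (2), since $e^\alpha$ is positive and continuous. As $(\bar y,\bar x)$ is Lipschitz, our process with $u_0=0$ is a local minimizer of the enlarged problem. It satisfies (A1)–(A5) there.

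We obtain multipliers with two additional components, $p_\alpha$ and a constant $p_t$. The remaining components satisfy (ii)–(iv), (vi) and (18) for the original problem. Minimization in $u_0$ and the adjoint equation for $\alpha$ give

$$p_\alpha=\langle\pi,\bar v\rangle,\qquad p_\alpha'=p_t+\langle p,\bar b\rangle+2\langle\pi,\bar a\rangle-\langle\bar v,H_v\rangle\quad\text{a.e.}\tag{20}$$

If $p$ and $\pi$ vanish, so do $p_\alpha$ and $p_t$. Thus (i) is preserved.

On $O_j$, we differentiate $\pi_j\bar v_j$ using (ii). At almost every point outside $O_j$, we have $\bar v_j=\bar v_j'=0$, and $\pi_j\bar v_j$ has approximate derivative zero. Summing over $j$ gives

$$p_\alpha'=-\sum_{i\le N}q_i\bar v_i-\langle\bar v,H_v\rangle+\langle\pi,\bar a+\bar G\bar\rho\rangle\quad\text{a.e.}$$

By (iii), $\langle\pi,\bar G\bar\rho\rangle=0$. Comparison with (20) yields (v), with the constant $-p_t$. $\square$

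*Proof of Corollary 3.2.* The hypothesis implies (A5) with $\theta=1$. Take the multipliers constructed above, and suppose that $\lambda=0$. Then $p(T)=0$, and (iii) gives $|\pi|\le M|p|$ a.e.

If $G$ is not constant, insert the variations of Step 2 into (18). This gives (17) for $(p,\pi)$, without the error term. Each $W_\tau$ lies to the right of $\tau$. In both cases of (A4), the adjoint equation therefore implies $|p(t)|\le M\int_t^T|p|\,ds$. Hence $p=0$ and $\pi=0$ a.e., contrary to (i). $\square$

**Remark 5.1 (The rocking block).** Consider a planar block of unit mass and inertia $I$, under gravity $\gamma$, on a frictionless floor. Its two lower corners have $e_1=e_2=0$. Let $l$ be its half-width, $l_0$ its half-height, $Y$ the height of its center and $\phi\in(-\pi/2,\pi/2)$ its tilt. The control is a torque with $|u|\le u_{\max}$. Then

$$x_{1,2}=Y-l_0\cos\phi\mp l\sin\phi,\qquad d_{1,2}=l_0\sin\phi\mp l\cos\phi,$$

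$$a_i=-\gamma+\frac{d_iu}{I}+d_i'(\phi)\dot\phi^2,\qquad G_{ij}=1+\frac{d_id_j}{I}.$$

Assume $I>l^2$ and $u_{\max}>\gamma l$. The matrix $G$ is not constant. At the corner $x=0$ we have $G_{12}>0$, so the angle condition for continuous dependence in [14] fails.

Call a motion *rocking* if at least one corner touches the floor at each time, $\sup\dot\phi^2\sqrt{l^2+l_0^2}<\gamma$, and there is no impact at $T$. Every rocking motion satisfies (A3)–(A5), whatever the control and the number of impacts. We check this in two parts.

At an impact both gaps vanish, and exactly one corner, say the first, arrives with a speed $V>0$. The impulse is $(V/G_{11},0)$. The second corner leaves with speed $\beta V$, where $\beta=(I-l^2)/(I+l^2)$. Accelerations between impacts are bounded, so (A4)(b) holds. Then (A3) follows from Remark 2.3.

If $\bar z(t^\pm)\ne0$, only the pivot is tied, and $u=0$ presses it against the floor. If $\bar z(t^\pm)=0$, some contact $i$ is active at almost every nearby time. At $z=0$, the affine map $(u,\rho_i)\mapsto a+G\rho$ is invertible and vanishes at $\rho_i=\gamma$, $|u|=\gamma l$. In both cases (4) holds with $\theta=0$.

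Theorem 3.1 therefore applies to every rocking local minimizer. At an impact of the first corner, (iii) and (iv) reduce to

$$\pi_1(\tau^-)=-\beta\,\pi_2(\tau^+),$$

and (v) relates $q_1(\tau^-)$ to $q_2(\tau^+)$.

Optimal rocking motions can have infinitely many impacts. Released from a small tilt with $u=0$, the block rocks with impact speeds in geometric progression and stops in finite time. For large $T$, this motion minimizes $\int_0^Tu^2dt$ among those that end at rest. The running cost fits (A2) after the usual addition of a state $y'=u_1$ with $u^2\le u_1\le u_{\max}^2$ (compare [15, 22]).

## References

[1] Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)

[2] Arroud, C.E., Colombo, G.: A maximum principle for the controlled sweeping process. Set-Valued Var. Anal. **26**, 607–629 (2018)

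[3] Ballard, P.: The dynamics of discrete mechanical systems with perfect unilateral constraints. Arch. Ration. Mech. Anal. **154**, 199–274 (2000)

[4] Balakrishnan, A.V.: On a new computing technique in optimal control. SIAM J. Control **6**, 149–173 (1968)

[5] Chamoun, S., Zeidan, V.: Optimal control for coupled sweeping processes under minimal assumptions. arXiv:2409.07722

[6] Clark, W., Oprea, M.: Optimality of Zeno executions in hybrid systems. arXiv:2210.01056

[7] de Pinho, M.d.R., Ferreira, M.M.A., Smirnov, G.: A maximum principle for optimal control problems involving sweeping processes with a nonsmooth set. arXiv:2301.13620

[8] Dmitruk, A.V., Kaganovich, A.M.: The hybrid maximum principle is a consequence of Pontryagin maximum principle. Syst. Control Lett. **57**, 964–970 (2008)

[9] Housner, G.W.: The behavior of inverted pendulum structures during earthquakes. Bull. Seismol. Soc. Am. **53**, 403–417 (1963)

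[10] Luo, Z.-Q., Pang, J.-S., Ralph, D.: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge (1996)

[11] McNamara, S., Young, W.R.: Inelastic collapse and clumping in a one-dimensional granular medium. Phys. Fluids A **4**, 496–504 (1992)

[12] Moreau, J.J.: Liaisons unilatérales sans frottement et chocs inélastiques. C. R. Acad. Sci. Paris Sér. II **296**, 1473–1476 (1983)

[13] Moreau, J.J.: Unilateral contact and dry friction in finite freedom dynamics. In: Nonsmooth Mechanics and Applications, CISM Courses and Lectures 302, pp. 1–82. Springer, Vienna (1988)

[14] Paoli, L.: Continuous dependence on data for vibro-impact problems. Math. Models Methods Appl. Sci. **15**, 53–93 (2005)

[15] Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F.: The Mathematical Theory of Optimal Processes. Interscience, New York (1962)

[16] Posa, M., Cantu, C., Tedrake, R.: A direct method for trajectory optimization of rigid bodies through contact. Int. J. Robot. Res. **33**, 69–81 (2014)

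[17] Robinson, S.M.: Stability theory for systems of inequalities, II. SIAM J. Numer. Anal. **13**, 497–513 (1976)

[18] Serea, O.S.: Optimality conditions for reflecting boundary control problems. Nonlinear Differ. Equ. Appl. **20**, 1225–1242 (2013)

[19] Shaikh, M.S., Caines, P.E.: On the hybrid optimal control problem: theory and algorithms. IEEE Trans. Autom. Control **52**, 1587–1603 (2007)

[20] Stewart, D.E.: Rigid-body dynamics with friction and impact. SIAM Rev. **42**, 3–39 (2000)

[21] Sussmann, H.J.: A maximum principle for hybrid optimal control problems. In: Proc. 38th IEEE Conference on Decision and Control, pp. 425–430 (1999)

[22] Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York (1972)

[23] Yunt, K.: Necessary conditions for the impulsive optimal control of multibody mechanical systems. Preprint, Optimization Online (2008)
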